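\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathbb W}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hp}{\widehat p_n}
\newcommand{\hpi}{\widehat\pi_n}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{From finite hierarchies to a continuum of scales:\\
a sharp criterion for multiscale large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Contucci and Mingione introduced a reinforced multinomial process on a fixed finite hierarchy and proved that its rate function is a weighted sum of conditional relative entropies. We let the depth, the alphabets, the base measure and the reinforcement vary with the number $n$ of balls. The large deviation principle persists whenever an explicit quantity $\delta_n$ tends to zero, and for non-degenerate hierarchies this condition is also necessary. For ordered temperatures the error in the pressure is $O(\delta_n)$, uniformly in the depth and the alphabets. We deduce a multiscale Sanov theorem on Polish spaces. We also obtain one on Wiener space, with a continuum of temperatures, whose pressure is given by the Parisi equation. There the multiscale rate function survives up to depth $\log n/\mathcal S$, where $\mathcal S$ is the entropy of one level, and we find the rate functions that replace it at larger depths.
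\end{abstract}

\section{Introduction}

A multiscale measure describes a system whose degrees of freedom $x_r,\dots,x_1$ equilibrate one after another, each at its own temperature. Measures of this kind underlie Guerra's bound for spin glasses \cite{Gu}, and they also occur in dynamics with several thermal baths and in learning; see \cite{CCM,AA} and the references there. Given a Hamiltonian $H$ and scale parameters $\zeta_\ell$, one integrates out a level at a time:
\begin{equation}\label{eq:cascade}
P_r=H,\qquad e^{\zeta_\ell P_{\ell-1}}=\E_\ell\,e^{\zeta_\ell P_\ell},\qquad \ell=r,\dots,1 .
\end{equation}

Camilli, Contucci and Mingione \cite{CCM} found a random experiment behind this recursion. They drop $n$ balls through a tree of boxes according to a measure $q$. Before level $\ell$, the population $N$ of each box is replaced by $\lfloor m_\ell N\rfloor$. Their main result \cite[Theorem 6]{CCM} is a large deviation principle (LDP) for the empirical measure. In its rate function the conditional relative entropy of level $\ell$ has weight $c_\ell=m_1\cdots m_\ell$, and the conjugate pressure is \eqref{eq:cascade} with $\zeta_\ell=1/c_\ell$.

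That theorem concerns a fixed finite tree. Its proof, by the method of types, has an error of order $|X|\log n/n$, where $|X|$ is the number of leaves. Most of the motivating examples, however, have continuous variables, and the Parisi solution involves a continuum of scales. To reach them the tree has to grow with $n$. Our purpose is to determine how fast it may grow.

The answer is governed by a single number $\delta_n$, defined in \eqref{eq:defect}. Theorem~\ref{thm:main} shows that $\delta_n\to0$ implies the multiscale LDP, assuming only that the weights stay bounded away from $0$ and $\infty$. For non-degenerate hierarchies it also gives the converse. The LDP is then equivalent to a first-moment statement: the mean final population is $(1-o(1))c_rn$. Theorem~\ref{thm:polish} applies this to arbitrary measures on Polish alphabets. Theorem~\ref{thm:wiener} treats a continuous profile of weights $c(t)$. It gives the rate function $\frac12\E\int_0^1c(t)u_t^2\,dt$, where $u$ is the drift, and exhibits a transition at depth $\log n/\mathcal S$.

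The process and its finite-alphabet rate function are due to \cite{CCM}, which is the closest earlier work. Variational principles for weighted entropies were obtained before by Asadi and Abbe \cite{AA} and Asadi \cite{As}. A different reinforcement that preserves the law of large numbers is studied in \cite{BW}. Conditions of the type ``$o(n)$ cells'' are familiar from large deviations of ordinary histograms \cite{Ba,BDGV}. The weighted drift energy appears in the control representation of the Parisi equation \cite{BK,AC,JT}. It is also covered by the Sanov-type theorem of Backhoff-Veraguas, Lacker and Tangpi \cite{BLT}, which is a limit theorem for nonlinear expectations. Here it arises as the rate function of a particle system under an ordinary probability. In place of the method of types we use an exponential change of measure in Cram\'er's manner, which is exact once the rounding errors are recorded.

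Section~\ref{sec:def} fixes the notation. Section~\ref{sec:ldp} states and proves the criterion. Section~\ref{sec:polish} deals with continuous alphabets and Section~\ref{sec:wiener} with a continuum of scales.

\section{Definitions}\label{sec:def}

Let $X_1,\dots,X_r$ be Polish spaces. Put $B_\ell=X_\ell\times\dots\times X_1$, $B_0=\{\varnothing\}$ and $X=B_r$. For $p$ in the set $\mathcal P_X$ of probability measures on $X$, let $p^{(\ell)}$ be the marginal on $B_\ell$, let $p^{<\ell}(\cdot|b)$ be the law of $x_\ell$ given $b\in B_{\ell-1}$, and let $\av{\cdot}_p$ be the average. Fix $q\in\mathcal P_X$ and numbers $m_1=1$, $m_2,\dots,m_r>0$. Set $c_0=1$, $c_\ell=m_1\cdots m_\ell$ and $\zeta_\ell=1/c_\ell$. Throughout, $\kappa\ge1$ is a constant, independent of $n$, such that
\begin{equation}\label{eq:kappa}
c_\ell\le\kappa\,c_k\qquad\text{for all }k,\ell .
\end{equation}
We write $\|\cdot\|$ for the supremum norm and $\{y\}=y-\lfloor y\rfloor$. All LDPs have speed $n$.

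\subsection{Pressures and rate functions}

\begin{definition}[Pressure, multiscale measure, rate function]
For bounded measurable $H:X\to\R$, the pressures $P_\ell=P_\ell(H):B_\ell\to\R$ are given by \eqref{eq:cascade}, with $\E_\ell$ the integral against $q^{<\ell}$. The multiscale measure $p_H$ has kernels $p_H^{<\ell}=e^{\zeta_\ell(P_\ell-P_{\ell-1})}q^{<\ell}$. The multiscale rate function is
\[
I_q(p)=\sum_{\ell=1}^rc_\ell\int\KL\big(p^{<\ell}(\cdot|b)\,\big\|\,q^{<\ell}(\cdot|b)\big)\,p^{(\ell-1)}(db).
\]
\end{definition}

We always write $h=\sup H-\inf H$. Each $P_\ell$ takes values in $[\inf H,\sup H]$. The next lemma is essentially known \cite{CCM,AA,As}. We need its constants to be independent of $r$.

\begin{lemma}\label{lem:pressure}
Let $H$ and $f$ be bounded and measurable.
\begin{enumerate}
\item[(i)] For any positive weights $c_\ell$,
\[
P_0(H)=\sup_p\{\av H_p-I_q(p)\},\qquad I_q(p)=\sup_H\{\av H_p-P_0(H)\}.
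\]
The first supremum is attained at $p_H$. In particular $I_q(p_H)\le h$.
\item[(ii)] $P_0(H)\le\kappa^{-1}\log\av{e^{\kappa H}}_q$.
\item[(iii)] $\frac{d}{dt}P_0(H+tf)=\av f_{p_{H+tf}}$ and $0\le\frac{d^2}{dt^2}P_0(H+tf)\le\kappa\|f\|^2$.
\item[(iv)] If $0\le f\le1$ and $\av f_q\le\delta\in(0,1)$, then $\av f_{p_H}\le(\kappa h+1)/\log(1/\delta)$.
\item[(v)] If $(c_\ell)$ is monotone, then $p_H\le e^{\kappa h}q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $\ell$-th integral in $I_q(p)$ is $\KL(p^{(\ell)}\|p^{(\ell-1)}\otimes q^{<\ell})$. It equals the supremum of $\av{g-\log\E_\ell e^g}_p$ over bounded $g$ on $B_\ell$. Indeed, the Donsker--Varadhan formula for the kernels bounds this supremum from above. The same formula for the joint laws, with Jensen's inequality, bounds it from below. The choice $g=\zeta_\ell P_\ell$ gives $I_q(p)\ge\av H_p-P_0(H)$, with equality at $p_H$. Conversely, $H=\sum_\ell c_\ell(g_\ell-\log\E_\ell e^{g_\ell})$ has $P_0(H)=0$ for any bounded $g_\ell$, which gives the second formula.

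(ii) Power means increase with the exponent, and $\zeta_\ell\le\kappa$.

(iii) Differentiate \eqref{eq:cascade} as in \cite[Proposition 1]{CCM}. The first derivative of $P_\ell$ is the conditional mean $f_\ell$ of $f$ under $p_{H+tf}$ given the first $\ell$ levels. The second derivative of $P_0$ is $\sum_\ell\zeta_\ell\av{(f_\ell-f_{\ell-1})^2}_{p_{H+tf}}$. This is at most $\kappa$ times the variance of $f$.

(iv) We have $\KL(p_H\|q)\le\kappa I_q(p_H)\le\kappa h$. Hence $t\av f_{p_H}\le\kappa h+\log\av{e^{tf}}_q\le\kappa h+\log(1+e^t\delta)$ for $t>0$. Take $t=\log(1/\delta)$.

(v) Summation by parts gives
\[
\log\frac{dp_H}{dq}=P_r-P_0+\sum_{\ell\ge2}(\zeta_\ell-\zeta_{\ell-1})(P_r-P_{\ell-1})\le(1+|\zeta_r-1|)h\le\kappa h.\qedhere
\]
\end{proof}

We will combine (iii) with the following fact. A finite pointwise limit $\Gamma$ of convex functions on $\R^d$ with uniformly bounded Hessians is differentiable, because both $\Gamma$ and $C|\cdot|^2-\Gamma$ are convex for some $C$.

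\subsection{The reinforcement process}

Let the alphabets now be countable. We call $(X,q,(m_\ell))$ a \emph{hierarchy}. A \emph{box} of level $\ell$ is an element $b\in B_\ell$ with $q(b):=q^{(\ell)}(b)>0$; elements of mass zero are discarded. Boxes of level $r$ are \emph{leaves} and the others are \emph{internal}. We identify a box with the set of leaves below it. We write $b\preceq b'$ if $b$ is $b'$ or an ancestor of $b'$, and $b\prec b'$ if in addition $b\neq b'$. The ancestor of the leaf $x$ at level $\ell$ is $x^{(\ell)}$.

\begin{definition}[Reinforcement process \cite{CCM}]
Put $N_\varnothing=n$. Given the counts up to level $\ell-1$, each $b\in B_{\ell-1}$ throws $T_b=\lfloor m_\ell N_b\rfloor$ balls into its children. The throws are independent with law $q^{<\ell}(\cdot|b)$, and $N_{(y,b)}$ counts those landing in $(y,b)$. The empirical measure $\hp$ has kernels $\hp^{<\ell}(y|b)=N_{(y,b)}/T_b$ if $T_b>0$, and $\hp^{<\ell}(y|b)=q^{<\ell}(y|b)$ if $T_b=0$. We set
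\[
\Lambda_n(H)=\frac1n\log\E\,e^{n\av H_{\hp}} .
\]
\end{definition}

\begin{definition}[Defect]
For $b\in B_{\ell-1}$ let $d_b=\min\big(\{m_\ell\},\frac1{nq(b)}\big)$. The defect of the hierarchy is
\begin{equation}\label{eq:defect}
\delta_n=\av G_q,\qquad G(x)=\min\Big(1,\sum_{b\prec x}d_b\Big).
\end{equation}
\end{definition}

\section{Large deviations on growing hierarchies}\label{sec:ldp}

From now on $r$, the alphabets, $q$ and the $m_\ell$ may all depend on $n$, subject to \eqref{eq:kappa}. Since the state space varies, we state the LDP in Laplace form.

\begin{definition}[Multiscale LDP]
A sequence of hierarchies satisfies the \emph{multiscale LDP} if, for every $d$, every continuous $F:\R^d\to\R$ and all maps $f_n:X\to[-1,1]^d$,
\begin{equation}\label{eq:laplace}
\frac1n\log\E\,e^{nF(\av{f_n}_{\hp})}-\sup_{p\in\mathcal P_X}\big\{F(\av{f_n}_p)-I_q(p)\big\}\longrightarrow0 .
\end{equation}
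\end{definition}

For a fixed finite hierarchy, take $f_n=(\one_x)_{x\in X}$. Then \eqref{eq:laplace} is equivalent to the LDP of \cite[Theorem 6]{CCM}, by the lemmas of Varadhan and Bryc \cite[\S\S4.3--4.4]{DZ}.

\subsection{Two scales}\label{sec:two}

The mechanism is already visible for $r=2$. For $b\in B_{r-1}$ and $a>0$ put
\begin{equation}\label{eq:psi}
\psi_b(a)=\frac1a\log\sum_yq^{<r}(y|b)e^{aH(y,b)},\qquad\psi_b(0)=\sum_yq^{<r}(y|b)H(y,b).
\end{equation}
Given the first level, $e^{n\av H_{\hp}}$ has mean $\exp\sum_bN_b\psi_b(a_b)$, where $a_b=N_b/T_b$ if $T_b>0$ and $a_b=0$ otherwise. So each box equilibrates at its own scale parameter $a_b$. In a crowded box $a_b$ is close to $\zeta_2=1/m_2$. A box with a single ball has $a_b=1$ if $1<m_2<2$, and $a_b=0$ if $m_2<1$. The multiscale structure should therefore require that few balls sit in nearly empty boxes.

If $q$ is uniform and $|X_1|=k$, then $\delta_n=\min(\{m_2\},k/n)$. For fixed $m_2\notin\N$, $k\ge2$ and $|X_2|\ge3$, the theorem below says that the multiscale LDP holds exactly when $k=o(n)$, however large $X_2$ is.

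\subsection{The general criterion}

A sequence of hierarchies is \emph{non-degenerate} if there is $\eta>0$, independent of $n$, such that
\begin{enumerate}
\item[(N1)] $q^{<\ell}(y|b)\le1-\eta$ for all $\ell$, $b$ and $y$;
\item[(N2)] for each $b\in B_{r-1}$ there is $A_b\subset X_r$ with $\eta\le q^{<r}(A_b|b)\le\frac12-\eta$.
\end{enumerate}
Thus no kernel is close to a point mass, and the last kernels are not close to a fair coin.

\begin{theorem}\label{thm:main}
Consider any sequence of hierarchies satisfying \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] If $\delta_n\to0$, the multiscale LDP holds.
\item[(ii)] If $(c_\ell)$ is monotone, then for every $n$ and every bounded $H$,
\[
|\Lambda_n(H)-P_0(H)|\le\big(e^{3\kappa^2h}-1\big)\,\delta_n .
\]
\item[(iii)] For a non-degenerate sequence the following are equivalent:
\[
\text{\rm(a) the multiscale LDP holds;}\qquad\text{\rm(b) }\delta_n\to0;\qquad\text{\rm(c) }\frac1{c_rn}\,\E\sum_{x\in X}N_x\to1 .
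\]
\end{enumerate}
\end{theorem}

\begin{remark}
The number $n\delta_n$ is at most the number of internal boxes. So (i) contains the LDP of \cite{CCM}. Their companion estimate, that an array of counts has probability $e^{-nI_q(\hp)+o(n)}$, cannot extend to this generality. Already for $r=1$ and $q$ uniform on $n$ letters, the array with one ball per box has $I_q=0$ and probability $n!/n^n$.
\end{remark}

\begin{remark}
The theorem also selects the multiscale measure. Let $\delta_n\to0$, let $H$ be bounded uniformly in $n$, and tilt the process by $e^{n\av H_{\hp}}$. For $\|f\|\le1$, Chebyshev's inequality, (i) and Lemma~\ref{lem:pressure}(iii) bound the tilted probability of $|\av f_{\hp}-\av f_{p_H}|\ge\eps$ by $e^{-n\eps^2/(2\kappa)+o(n)}$.
\end{remark}

\subsection{Sufficiency}

We first record the effect of rounding. The \emph{weight} of $b\in B_\ell$ is $v_b=N_b/c_\ell$. The \emph{loss} at an internal box $b\in B_{\ell-1}$ is
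\[
\lambda_b=v_b-\frac{T_b}{c_\ell}=\frac{\{m_\ell N_b\}}{c_\ell},
\]
and leaves have no loss. The weights of the children of $b$ add up to $v_b-\lambda_b$. Hence
\begin{equation}\label{eq:balance}
v_b=\sum_{x\succeq b}v_x+\sum_{b'\succeq b}\lambda_{b'},\qquad L:=\sum_b\lambda_b=n-\frac1{c_r}\sum_{x\in X}N_x ,
\end{equation}
where $x$ runs over leaves. Only finitely many terms are nonzero.

Let $\hp(\cdot|b)$ be the product of the empirical kernels below $b$. For internal $b$, whether or not $T_b=0$, we have $v_b\hp(\cdot|b)=\lambda_b\hp(\cdot|b)+\sum_{b'}v_{b'}\hp(\cdot|b')$, the sum being over the children of $b$. A \emph{cut} is a set $\Sigma$ of boxes that partition $X$, and $\Sigma^\circ$ is the set of their strict ancestors. Iterating from the root gives
\begin{equation}\label{eq:cut}
n\hp=\sum_{b\in\Sigma}v_b\,\hp(\cdot|b)+\sum_{b\in\Sigma^\circ}\lambda_b\,\hp(\cdot|b).
\end{equation}

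\begin{lemma}[Change of measure]\label{lem:tilt}
Let $H$ be bounded, and write $P(b)=P_\ell(H)(b)$ for $b\in B_\ell$. Let $\PP_H$ be the law of the counts when $q$ is replaced by $p_H$. Then
\begin{equation}\label{eq:tilt}
\frac{d\PP_H}{d\PP}=e^{\mathcal E(H)-nP_0(H)},\qquad\mathcal E(H):=\sum_{x\in X}v_xH(x)+\sum_b\lambda_bP(b).
\end{equation}
Moreover, if $g_b\ge0$ and $g(x)=\sum_{b\preceq x}g_b$ is bounded, then
\begin{equation}\label{eq:chernoff}
\E\exp\sum_bg_bv_b\le\exp\Big(\frac n\kappa\av{e^{\kappa g}-1}_q\Big).
\end{equation}
\end{lemma}

\begin{proof}
A throw from $b$ to its child $b'\in B_\ell$ has likelihood ratio $e^{(P(b')-P(b))/c_\ell}$. The total log-likelihood ratio is therefore
\[
\sum_{b'\ne\varnothing}v_{b'}P(b')-\sum_{b\text{ internal}}(v_b-\lambda_b)P(b)=\mathcal E(H)-nP_0(H).
\]
For $H=g$ we have $P(b')\ge\sum_{b\preceq b'}g_b$, so \eqref{eq:balance} gives $\mathcal E(g)\ge\sum_bg_bv_b$. Now use $\E e^{\mathcal E(g)}=e^{nP_0(g)}$ and Lemma~\ref{lem:pressure}(ii).
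\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
We begin by bounding $L$ by an affine function of the weights. Since $\{mN\}\le\min(1,\{m\}N)$ for integers $N\ge0$, every $b\in B_{\ell-1}$ satisfies
\[
\lambda_b\le\kappa\min(1,\{m_\ell\}v_b)\le\kappa\,d_b\,(nq(b)+v_b).
\]
For internal $b$ put $D_b=\sum_{b'\preceq b}d_{b'}$ and $g_b=\min(1,D_b)-\min(1,D_b-d_b)$. Put $g_b=0$ for leaves. Then $\sum_{b\preceq x}g_b=G(x)$ and $\sum_bg_bq(b)=\delta_n$.

Boxes with $D_b<1$ have $g_b=d_b$, so together they lose at most $\kappa n\delta_n+\kappa\sum_bg_bv_b$. Every other internal box $b'$ has $\sum_{b\preceq b'}g_b=1$. By \eqref{eq:balance}, these boxes lose at most $\sum_{b'}\lambda_{b'}\sum_{b\preceq b'}g_b\le\sum_bg_bv_b$. So, for every outcome,
\begin{equation}\label{eq:lossbound}
L\le\kappa n\delta_n+2\kappa\sum_bg_bv_b .
\end{equation}

By \eqref{eq:cut} with $\Sigma=X$,
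\[
R:=n\av H_{\hp}-\mathcal E(H)=\sum_b\lambda_b\big(\av H_{\hp(\cdot|b)}-P(b)\big),\qquad|R|\le hL .
\]
Write $\E_H$ for the expectation under $\PP_H$. By \eqref{eq:tilt}, $e^{n(\Lambda_n(H)-P_0(H))}=\E_He^R$, and this lies between $(\E_He^{hL})^{-1}$ and $\E_He^{hL}$. Apply \eqref{eq:lossbound}, then \eqref{eq:chernoff} with base measure $p_H$, and finally $e^{tG}-1\le(e^t-1)G$. This gives
\begin{equation}\label{eq:master}
|\Lambda_n(H)-P_0(H)|\le\frac1n\log\E_He^{hL}\le\kappa h\delta_n+\big(e^{2\kappa^2h}-1\big)\av G_{p_H}.
\end{equation}
Part (ii) follows from Lemma~\ref{lem:pressure}(v) and $\kappa h\le e^{\kappa h}-1$.

Now let $\delta_n\to0$. By Lemma~\ref{lem:pressure}(iv), the right side of \eqref{eq:master} tends to zero, uniformly for bounded $h$. Put $\Gamma_n(t)=P_0(t\cdot f_n)$ for $t\in\R^d$. These convex functions vanish at $0$ and have uniformly bounded gradients and Hessians. Every subsequence therefore has a further subsequence along which $\Gamma_n\to\Gamma$ locally uniformly, with $\Gamma$ differentiable. It suffices to prove \eqref{eq:laplace} along the latter.

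We have $\Lambda_n(t\cdot f_n)\to\Gamma(t)$. By the G\"artner--Ellis theorem and Varadhan's lemma \cite[Theorems 2.3.6 and 4.3.1]{DZ}, the first term of \eqref{eq:laplace} converges to $\sup(F-\Gamma^*)$, where $*$ denotes the Legendre transform.

By Lemma~\ref{lem:pressure}(i), $J_n(y)=\inf\{I_q(p):\av{f_n}_p=y\}$ is convex and $J_n^*=\Gamma_n$. So $\Gamma_n^*$ is the lower semicontinuous hull of $J_n$, and the second term of \eqref{eq:laplace} equals $\sup(F-\Gamma_n^*)$. By Wijsman's theorem \cite[Theorems 7.17 and 11.34]{RW}, $\Gamma_n^*$ epi-converges to $\Gamma^*$. All these functions are infinite outside $[-1,1]^d$, so $\sup(F-\Gamma_n^*)\to\sup(F-\Gamma^*)$.
\end{proof}

\subsection{Necessity}

As seen in \S\ref{sec:two}, rounding raises the scale parameter of some boxes and sends that of others to zero. For a single Hamiltonian the two effects may cancel. We show that they cannot cancel for both members of a suitable pair.

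\begin{lemma}\label{lem:pair}
Assume {\rm(N2)}. There are $\alpha\in(0,1)$ and $C<\infty$, depending only on $\kappa$ and $\eta$, and Hamiltonians $H_\pm$ with $\|H_\pm\|\le C$ and $P_0(H_\pm)=0$, such that
\[
\Lambda_n(H_-)\le(1-\alpha)\Lambda_n(H_+)+\frac\alpha n\log\E e^{-L}.
\]
\end{lemma}

\begin{proof}
For constants $t_\pm>0$ to be chosen, let
\[
H_+(y,b)=k_b^+-t_+\one\{y\notin A_b\},\qquad H_-(y,b)=k_b^--t_-\one\{y\in A_b\}.
\]
Choose $k_b^\pm\in[0,t_\pm]$ so that the functions \eqref{eq:psi} satisfy $\psi_b^\pm(\zeta_r)=0$. Then $P_{r-1}(H_\pm)=0$, $\|H_\pm\|\le t_\pm$ and $k_b^-\le\kappa\log2$.

For $b\in B_{r-1}$ let $w_b=n\hp(b)$. Let $a_b=w_b/T_b$ if $T_b>0$, and $a_b=0$ otherwise. Integrating out the last throws gives
\[
e^{n\Lambda_n(H_\pm)}=\E e^{Y_\pm},\qquad Y_\pm=\sum_{b\in B_{r-1}}w_b\psi_b^\pm(a_b).
\]
By \eqref{eq:cut}, $w_b\ge v_b\ge\zeta_rT_b$. So the numbers $l_b=w_b-\zeta_rT_b$ are nonnegative, and by \eqref{eq:balance} they add up to $L$.

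\emph{Boxes with $T_b>0$.} Here $a_b\ge\zeta_r\ge1/\kappa$. Write $u=q^{<r}(A_b|b)$. We have $(\psi_b^\pm)'(a)=K_\pm(a)/a^2$, where $K_\pm(a)$ is the relative entropy with respect to $q^{<r}(\cdot|b)$ of its tilt by $e^{aH_\pm}$. Bounding the densities gives $K_+\le\log\frac1u$ and $K_-\le\log\frac1{1-u}$. Also $K_+(a)\to\log\frac1u$ as $at_+\to\infty$, uniformly in $u\in[\eta,\frac12]$. Since $\log\frac{1-u}u\ge4\eta$, we can fix $t_+$ so that $K_+(a)-K_-(a)\ge\eta$ for all $a\ge1/\kappa$, whatever $t_-$ is. Now $w_b\int_{\zeta_r}^{a_b}a^{-2}\,da=c_rl_b$. With $\gamma=\eta/\kappa$ and $C_1=\kappa\log(1/\eta)$ we obtain
\begin{equation}\label{eq:boxwise}
w_b\big(\psi_b^+(a_b)-\psi_b^-(a_b)\big)\ge\gamma l_b,\qquad w_b\psi_b^+(a_b)\le C_1l_b .
\end{equation}

\emph{Boxes with $T_b=0$.} Here $l_b=w_b$. We have $-t_+\le\psi_b^+(0)\le0$ and $\psi_b^-(0)\le\kappa\log2-\eta t_-$. So \eqref{eq:boxwise} holds again if we take $\eta t_-=t_++\kappa\log2+1$.

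Summing over $b$ gives $Y_-\le Y_+-\gamma L$ and $Y_+\le C_1L$. With $\alpha=\gamma/(C_1+1)$ it follows that $Y_-\le(1-\alpha)Y_+-\alpha L$. H\"older's inequality completes the proof.
\end{proof}

The next lemma shows that a positive defect forces a macroscopic loss.

\begin{lemma}\label{lem:loss}
Assume {\rm(N1)}. For every $\delta\in(0,1]$ there are $\eps>0$ and $n_0$, depending only on $\delta$, $\kappa$ and $\eta$, such that $\PP(L\le\eps n)\le e^{-\eps n}$ whenever $n\ge n_0$ and $\delta_n\ge\delta$.
\end{lemma}

\begin{proof}
By (N1) the masses of the boxes along a path decrease geometrically. Hence, for every leaf $x$ and every $K>0$,
\begin{equation}\label{eq:geometric}
\sum_{b\preceq x:\ nq(b)>K}\frac1{nq(b)}\le\frac1{K\eta}.
\end{equation}
Take $K=4/(\eta\delta)$ and $\sigma=\min(\delta/4,1/\kappa)$. Let $\ell$ be the largest level with $\sum_{j>\ell}\{m_j\}\ge\sigma$. It exists and satisfies $1\le\ell<r$, because $\sum_{j>1}\{m_j\}\ge\delta_n$. If $nq(x^{(\ell)})>K$, then $G(x)\le\frac1{K\eta}+\sum_{j>\ell+1}\{m_j\}\le\delta/2$. Therefore
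\[
S=\{b\in B_\ell:nq(b)\le K\}\qquad\text{has}\qquad q(S)\ge\delta/2 .
\]
Let $O$ be the number of occupied boxes of level $\ell$, and $O_1$ the number with exactly one ball.

\emph{Step 1: $L\ge\sigma O_1/\kappa$.} Let $b\in B_\ell$ have one ball. If $\{m_{\ell+1}\}\ge\sigma$, then $\lambda_b\ge\sigma/\kappa$. Otherwise $\{m_j\}<\sigma\le1/\kappa$ for all $j>\ell$. Since $m_j\ge1/\kappa$, this forces $m_j\ge1$. So for each $j>\ell$ there is an occupied box $b'\succeq b$ of level $j-1$. It holds $N\le c_{j-1}/c_\ell\le\kappa$ balls, and thus $\{m_jN\}=\{m_j\}N\ge\{m_j\}$. In both cases the subtree of $b$ loses at least $\sigma/\kappa$.

\emph{Step 2: many boxes are occupied.} Split $S$ into at most $n+1$ groups of mass at most $2K/n$, closing a group as soon as its mass reaches $K/n$. Fix $\rho\in(0,\delta/(8K)]$ so small that $\sum_{j\le\rho n}\binom{n+1}j\le e^{n\delta/(32\kappa)}$ for large $n$. If $O\le\rho n$, then deleting at most $\rho n$ groups leaves a union $V$ of empty boxes with $q(V)\ge\delta/4$.

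For a fixed such $V$ take $H=-\one_V$. Lemma~\ref{lem:pressure}(ii) gives $P_0(H)\le-\delta/(8\kappa)$. If $V$ receives no ball, then $\mathcal E(H)\ge-L$. By \eqref{eq:tilt} and Markov's inequality, the probability that $V$ receives no ball and $L\le\eps n$ is at most $e^{\eps n-n\delta/(8\kappa)}$. For $\eps\le\delta/(32\kappa)$, a union bound over $V$ gives
\[
\PP(O\le\rho n,\ L\le\eps n)\le e^{-n\delta/(16\kappa)} .
\]

\emph{Step 3: many boxes hold one ball.} Condition on the counts up to level $\ell-1$. Let $\mu_b$, $\bar O$ and $\bar O_1$ be the conditional means of $N_b$ (for $b\in B_\ell$), $O$ and $O_1$. Each $N_b$ is binomial with success probability at most $1-\eta$. It therefore equals $1$ with probability at least $\mu_be^{-\mu_b/\eta}$. Put $M=4\kappa/\rho$. Since $\sum_b\mu_b\le\kappa n$,
\[
\bar O\le\frac{\kappa n}M+\sum_{b:\,\mu_b\le M}\mu_b\le\frac{\rho n}4+e^{M/\eta}\,\bar O_1 .
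\]
Both $O$ and $O_1$ depend on at most $\kappa n$ independent throws, and changing one throw changes them by at most $2$. Let $\beta=\rho e^{-M/\eta}/4$. By the bounded differences inequality \cite{McD}, both are within $\beta n$ of their conditional means, except with probability at most $4e^{-\beta^2n/(2\kappa)}$. Outside that exceptional event, $O>\rho n$ implies $\bar O\ge3\rho n/4$, hence $\bar O_1\ge2\beta n$, hence $O_1\ge\beta n$.

For $\eps<\min(\sigma\beta/\kappa,\delta/(32\kappa))$ the three steps give
\[
\PP(L\le\eps n)\le e^{-n\delta/(16\kappa)}+4e^{-\beta^2n/(2\kappa)}.
\]
The claim follows by decreasing $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By \eqref{eq:balance}, (c) says that $\E L=o(n)$. Assume (b). Then (a) holds by part (i). Induction on the level gives $\E v_b\le nq(b)$, so \eqref{eq:lossbound} yields $\E L\le3\kappa n\delta_n$, and (c) holds.

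If (b) fails, Lemma~\ref{lem:loss} gives $\PP(L\le\eps n)\le e^{-\eps n}$ along a subsequence. So (c) fails. Along this subsequence $\E e^{-L}\le2e^{-\eps n}$, and by Lemma~\ref{lem:pair} the numbers $\Lambda_n(H_\pm)$ cannot both tend to $0=P_0(H_\pm)$. Hence \eqref{eq:laplace} fails for a linear $F$.
\end{proof}

\begin{remark}
The order $\delta_n$ in (ii) cannot be improved. Take $r=2$, $m_2=3/2$ and $q$ uniform, with $|X_2|=3$ and $2\le|X_1|=k\le n$. Then $3L$ counts the first-level boxes with odd population, so $\E L=\frac k6(1-(1-2/k)^n)\ge k/7$. In the proof of Lemma~\ref{lem:pair} we now have $Y_-\ge0$, hence $Y_+\ge\gamma L$. Jensen's inequality gives $\Lambda_n(H_+)-P_0(H_+)\ge\gamma\delta_n/7$.

Some non-degeneracy is needed in (iii). If $r=3$, $X_2$ is a single point, $m_2=2$ and $m_3=3/2$, then $L=0$ always, although $\delta_n$ can equal $1/2$.
\end{remark}

\section{Multiscale measures on continuous alphabets}\label{sec:polish}

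Fix $r$, the $m_\ell$, Polish spaces $X_\ell$ and an arbitrary $q\in\mathcal P_X$. On each $X_\ell$ take a sequence of countable Borel partitions, each refining the previous one, which together generate the Borel $\sigma$-field. Run the process with $n$ balls, using the cells of the $n$-th partitions as letters. Spreading the mass of each leaf $C$ according to $q$ gives
\[
\hpi=\sum_C\hp(C)\,q(\cdot|C)\in\mathcal P_X .
\]
Let $k$ be the last level with $m_k\notin\N$, and consider the condition
\begin{equation}\label{eq:cells}
\sum_{b\text{ of level }k-1}\min\big(q(b),1/n\big)\longrightarrow0 .
\end{equation}
It says that $n$ independent samples from $q$ occupy on average $o(n)$ boxes of level $k-1$. We regard it as satisfied if all $m_\ell$ are integers. The $\tau$-topology on $\mathcal P_X$, and the $\sigma$-field we use, are generated by the maps $p\mapsto\av H_p$ with $H$ bounded and measurable.

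\begin{theorem}\label{thm:polish}
Under \eqref{eq:cells}, $\hpi$ satisfies the LDP in the $\tau$-topology with the good rate function $I_q$. If $q$ is a product measure, no factor is a point mass, and the factor on $X_r$ is not uniform on two points, then \eqref{eq:cells} is also necessary for this LDP.
\end{theorem}

No regularity of the kernels is assumed. For countable alphabets partitioned into points, \eqref{eq:cells} holds by dominated convergence. So the LDP of \cite{CCM} is valid for every measure on a countable hierarchy.

\begin{proof}
The defect lies between $\{m_k\}$ and $r$ times the sum in \eqref{eq:cells}. Thus \eqref{eq:cells} is equivalent to $\delta_n\to0$.

Let $\mathcal G_{\ell,n}$ be the $\sigma$-field generated by the boxes of level $\ell$ of the $n$-th hierarchy. For bounded $H$ put $H_n=\E_q[H|\mathcal G_{r,n}]$, so that $\av H_{\hpi}=\av{H_n}_{\hp}$. The pressures of $H_n$ satisfy
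\[
e^{\zeta_\ell P_{\ell-1,n}}=\E_q\big[e^{\zeta_\ell P_{\ell,n}}\,\big|\,\mathcal G_{\ell-1,n}\big].
\]
They are uniformly bounded. By martingale convergence and backward induction, $P_{\ell,n}\to P_\ell(H)$ in $L^1(q)$. Under \eqref{eq:cells}, Theorem~\ref{thm:main}(i) therefore gives $\frac1n\log\E e^{n\av H_{\hpi}}\to P_0(H)$.

This limit is finite and differentiable on every finite-dimensional space of Hamiltonians. By the projective G\"artner--Ellis theorem \cite[Corollary 4.6.11]{DZ}, $\hpi$ satisfies the LDP in the algebraic dual of the bounded measurable functions, with good rate function $P_0^*$. By Lemma~\ref{lem:pressure}(ii), $\kappa P_0^*$ dominates the Legendre transform of $H\mapsto\log\av{e^H}_q$, which is infinite outside $\mathcal P_X$ \cite[Lemma 6.2.13]{DZ}. On $\mathcal P_X$ we have $P_0^*=I_q$ by Lemma~\ref{lem:pressure}(i). So the LDP restricts to $\mathcal P_X$.

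Now let $q$ be a product measure as in the statement. Its last factor gives some Borel set a mass in $(0,\frac12)$, and every factor gives some Borel set a mass in $(0,1)$. These sets can be chosen to be unions of cells for all large $n$. The hierarchies are then non-degenerate, with $A_b$ independent of $b$ and $n$. Hence the $H_\pm$ of Lemma~\ref{lem:pair} are fixed functions on $X$. The LDP and Varadhan's lemma give $\Lambda_n(H_\pm)\to0$. As in the proof of Theorem~\ref{thm:main}(iii), this forces $\delta_n\to0$.
\end{proof}

\section{A continuum of scales and the Parisi equation}\label{sec:wiener}

\subsection{The transition in the depth}

Let $\nu$ be a law on a countable subset of $\R$, with mean $0$, variance $1$ and finite Shannon entropy $\mathcal S=-\sum_y\nu(y)\log\nu(y)$. Let $c:[0,1]\to(0,\infty)$ be continuous with $c(0)=1$. Consider the hierarchies
\[
r=r_n\to\infty,\qquad q=\nu^{\otimes r},\qquad c_\ell=c\Big(\frac{\ell-1}r\Big).
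\]
They satisfy \eqref{eq:kappa} and (N1). Identify a leaf $x$ with the piecewise linear path whose value at time $\ell/r$ is $(x_1+\dots+x_\ell)/\sqrt r$. Then $\hp$ is a random element of $\mathcal P_\Omega$, where $\Omega$ is the space of continuous paths on $[0,1]$ starting at $0$. We give $\mathcal P_\Omega$ the weak topology.

Let $\W$ be Wiener measure and $(\mathcal F_t)$ the canonical filtration. We use F\"ollmer's formula \cite{Fo,Le}. If $\KL(p\|\W)<\infty$, there is a unique adapted drift $u$ such that $\omega_t-\int_0^tu_s\,ds$ is a Brownian motion under $p$. The relative entropy of $p$ with respect to $\W$ on $\mathcal F_t$ is then $\frac12\E_p\int_0^tu_s^2\,ds$. Define
\[
I^c(p)=\frac12\,\E_p\int_0^1c(t)\,u_t^2\,dt,\qquad P^c(H)=\sup_p\{\av H_p-I^c(p)\},
\]
with $I^c(p)=\infty$ if $\KL(p\|\W)=\infty$.

\begin{theorem}\label{thm:wiener}
Suppose that $\theta=\lim_n\frac{\log n}{r_n\mathcal S}$ exists in $[0,\infty]$. In each of the following cases $\hp$ satisfies the LDP on $\mathcal P_\Omega$ with the good rate function $I$.
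\begin{enumerate}
\item[(a)] If $\theta\ge1$, then $I=I^c$.
\item[(b)] If $\theta<1$ and $c$ is nondecreasing, then $I=I^{c(\cdot\wedge\theta)}$.
\item[(c)] If $\theta<1$ and $c$ is strictly decreasing, then $I(p)=I^c(p)$ when $p$ has finite entropy and zero drift on $(\theta,1]$, and $I(p)=\infty$ otherwise.
\end{enumerate}
In particular, for strictly monotone $c$ the rate function is $I^c$ if and only if $\theta\ge1$.
\end{theorem}

\begin{remark}
The threshold involves the entropy of $\nu$ and not the size of its support. If $\nu$ is not uniform and $\theta=1$, the tree has far more leaves than there are balls. After time $\theta$, amplification stops having any effect, while depletion removes all fluctuations.
\end{remark}

\begin{remark}
Let $H=g(\omega_1)$ with $g$ bounded and continuous, and put $\zeta=1/c$. For a step function $c$, the proof below identifies $P^c(H)$ with the recursion \eqref{eq:cascade} for Gaussian increments. That recursion computes $\Phi(0,0)$, where $\Phi$ is the Cole--Hopf solution of the Parisi equation
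\[
\partial_t\Phi+\tfrac12\big(\partial_y^2\Phi+\zeta(t)(\partial_y\Phi)^2\big)=0,\qquad\Phi(1,\cdot)=g .
\]
For continuous $c$ we define the solution as the limit over step functions, as in \cite{Gu}. Case (a) then gives $\Lambda_n(H)\to\Phi(0,0)$.
\end{remark}

\subsection{Sets of small mass}

For $\theta\le1$ the defect need not vanish. We therefore need an estimate that holds for any value of $\delta_n$.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:kappa} and {\rm(N1)}. For all $\eps,A>0$ there is $\alpha>0$, depending only on $\eps$, $A$, $\kappa$ and $\eta$, such that for every $n$ and every $U\subset X$,
\[
q(U)\le\alpha\quad\Longrightarrow\quad\PP(\hp(U)>\eps)\le e^{-An}.
\]
\end{lemma}

\begin{proof}
Fix $t,K>0$. On the path to each leaf take the first box with $nq(b)\le K$, or the leaf itself if there is none. These boxes form a cut $\Sigma$. Averaging \eqref{eq:geometric} over $q$ gives $|\Sigma^\circ|\le n/(K\eta)$. Since $\lambda_b\le\kappa$, \eqref{eq:cut} yields
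\[
n\hp(U)\le\frac{\kappa n}{K\eta}+\sum_{b\in\Sigma}v_b\,\hp(U|b).
\]
Given the counts in $\Sigma\cup\Sigma^\circ$, the variables $\hp(U|b)\in[0,1]$, $b\in\Sigma$, are independent. Their means are $q(U|b)$, because each empirical kernel is conditionally unbiased. By convexity, the exponential moment can only increase if we replace them by Bernoulli variables $\xi_b$ with the same means, independent of each other and of the counts. Applying \eqref{eq:chernoff} given $\xi$, with $\tau=(e^{\kappa t}-1)/\kappa$, we get
\[
\E\exp\Big(t\sum_{b\in\Sigma}v_b\xi_b\Big)\le\prod_{b\in\Sigma}\E e^{\tau nq(b)\xi_b}\le\prod_{b\in\Sigma}\exp\Big(\frac{e^{\tau K}-1}K\,nq(b)\,q(U|b)\Big).
\]
For boxes with $nq(b)\le K$, the last inequality follows from convexity of the exponential. The other boxes of $\Sigma$ are leaves, for which $\xi_b$ is deterministic, and there we use $\tau\le(e^{\tau K}-1)/K$. Therefore
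\[
\Lambda_n(t\one_U)\le\frac{t\kappa}{K\eta}+\frac{e^{\tau K}-1}K\,q(U).
\]
Take $t=(A+2)/\eps$, then $K=t\kappa/\eta$, and then $\alpha=K/(e^{\tau K}-1)$. Markov's inequality gives the claim.
\end{proof}

Call random variables $Z_n$ \emph{negligible} if $\frac1n\log\PP(|Z_n|>\eps)\to-\infty$ for every $\eps>0$. If $Z_n$ and $Z_n'$ are uniformly bounded and $Z_n-Z_n'$ is negligible, then $\frac1n\log\E e^{nZ_n}-\frac1n\log\E e^{nZ_n'}\to0$. For uniformly bounded Hamiltonians we thus have
\begin{equation}\label{eq:stable}
\av{|H_n-H_n'|}_q\to0\quad\Longrightarrow\quad\Lambda_n(H_n)-\Lambda_n(H_n')\to0\ \text{ and }\ P_0(H_n)-P_0(H_n')\to0 .
\end{equation}
For the first limit apply Lemma~\ref{lem:small} to $U=\{|H_n-H'_n|>\eps\}$. For the second use Lemma~\ref{lem:pressure}(iii) and (iv). Both arguments are uniform: the upper limits of the two differences, in absolute value, are small whenever $\limsup_n\av{|H_n-H_n'|}_q$ is small.

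\subsection{Proof of Theorem~\ref{thm:wiener}}

Fix a bounded continuous $H$ on $\Omega$, and write $\ell_s=\lfloor sr\rfloor$.

\emph{Step 1: $P_0(H)\to P^c(H)$.} We prove this for any weights with $\max_\ell|c_\ell-c(\frac{\ell-1}r)|\to0$. First take the weights $\tilde c(\frac{\ell-1}r)$, where $\tilde c$ is a positive step function with $k$ steps. Consecutive levels of equal weight merge in \eqref{eq:cascade}. So $P_0(H)$ is a $k$-level pressure whose variables are the $k$ independent pieces of the path. By Donsker's theorem and Skorokhod's representation, we may assume that these pieces converge almost surely to independent Brownian pieces. By dominated convergence, $P_0(H)$ tends to the corresponding $k$-level pressure for $\W$. By F\"ollmer's formula and the chain rule, the multiscale rate function of the Brownian pieces is $I^{\tilde c}$. So the limit is $P^{\tilde c}(H)$, by Lemma~\ref{lem:pressure}(i).

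The suprema giving $P_0$ and $P^c$ may be restricted to measures of rate at most $h$. Hence changing all weights by factors in $[(1+\eps)^{-1},1+\eps]$ changes either pressure by at most $\eps h$. The claim follows by approximating $c$ uniformly by step functions.

Lemma~\ref{lem:pressure}(i) also shows that $I^{\tilde c}$ is convex and $\tau$-lower semicontinuous. Its level sets lie in level sets of $\KL(\cdot\|\W)$, which are $\tau$-compact \cite[Theorem 6.2.10]{DZ}. They are therefore weakly compact. Thus $I^c=\sup_{\tilde c\le c}I^{\tilde c}$ is a convex good rate function.

\emph{Step 2: the levels before $\theta$.} Let $H_s=\E_\W[H|\mathcal F_s]$, in the version obtained by continuing the path after time $s$ with a Brownian motion. It is bounded, and continuous in the path and in $s$. Let $H_{n,s}=\E_q[H|x^{(\ell_s)}]$. Skorokhod's representation with two pieces gives $\av{|H_{n,s}-H_t|}_q\to\av{|H_s-H_t|}_\W$. Hence
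\begin{equation}\label{eq:window}
\lim_{s\to t}\ \lim_{n\to\infty}\av{|H_{n,s}-H_t|}_q=0 .
\end{equation}
By the law of large numbers, $-\frac1r\log q(x^{(\ell_s)})\to s\mathcal S$ in $q$-probability. So, in $q$-probability,
\begin{equation}\label{eq:aep}
nq(x^{(\ell_s)})\to\infty\ \text{ if }s<\theta,\qquad nq(x^{(\ell_s)})\to0\ \text{ if }s>\theta .
\end{equation}
Put $t=\theta\wedge1$ and let $0<s<t$. By \eqref{eq:geometric} and \eqref{eq:aep}, the hierarchy formed by the first $\ell_s$ levels has vanishing defect. Theorem~\ref{thm:main}(i) gives $\Lambda_n(H_{n,s})-P_0(H_{n,s})\to0$. Let $s\uparrow t$ and use \eqref{eq:stable}, \eqref{eq:window} and Step 1. We obtain
\begin{equation}\label{eq:before}
\Lambda_n(H_t)\to P^c(H_t).
\end{equation}
This also holds for $t=0$, since $H_0$ is constant. In case (a), $H_t=H$, so $\Lambda_n(H)\to P^c(H)$.

\emph{Step 3: crowded boxes after $\theta$.} Let $\theta<s<1$ and $M_n\to\infty$. Let $U_n$ be the random union of the boxes of level $\ell_s$ that hold at least $M_n$ balls. We claim that $\hp(U_n)$ is negligible.

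By \eqref{eq:aep}, the boxes of this level with $nq(b)>1$ have total mass $o(1)$. Split the others into at most $n+1$ groups of mass at most $2/n$. The set $U_n$ consists of at most $\kappa n/M_n$ boxes. It is therefore contained in one of at most $2^{n+1}$ deterministic sets, each of mass at most $o(1)+2\kappa/M_n$. The claim follows from Lemma~\ref{lem:small} and a union bound, since $A$ is arbitrary.

\emph{Step 4: case (b).} Fix $s\in(\theta,1)$. A prime will denote the process in which $m_\ell$ is replaced by $1$ for $\ell>\ell_s$. Since $c$ is uniformly continuous, there is $M_n\to\infty$ with $M_n\max_\ell(m_\ell-1)\le1$. Then $\lfloor m_\ell N\rfloor=N$ for all $N<M_n$. So we can couple the two processes to agree up to level $\ell_s$, and also below every box of that level outside $U_n$. By Step 3, $\Lambda_n(H)-\Lambda_n'(H)\to0$.

We next bound the defect $\delta_n'$. Take $s'<\theta$, or $s'=0$ if $\theta=0$. The first $\ell_{s'}$ levels contribute $o(1)$, as in Step 2. The others contribute at most
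\[
\sum_{\ell_{s'}<\ell\le\ell_s}(m_\ell-1)\le c_{\ell_s}-c_{\ell_{s'}},
\]
because $c\ge1$. Thus $\limsup_n\delta_n'\le c(s)-c(\theta)$. Theorem~\ref{thm:main}(ii) and Step 1 give
\[
\limsup_n\big|\Lambda_n(H)-P^{c(\cdot\wedge s)}(H)\big|\le e^{3\kappa^2h}\big(c(s)-c(\theta)\big).
\]
Letting $s\downarrow\theta$ yields $\Lambda_n(H)\to P^{c(\cdot\wedge\theta)}(H)$.

\emph{Step 5: case (c).} Now $m_\ell<1$ for $\ell\ge2$. So an occupied box other than the root throws strictly fewer balls than it holds. Let $\theta<s'<s<1$, and define $U_n$ at level $\ell_{s'}$ with $M_n=\ell_s-\ell_{s'}$. Every box $b$ of level $\ell_s$ outside $U_n$ is empty, and so has $\hp(\cdot|b)=q(\cdot|b)$. Hence
\[
|\av H_{\hp}-\av{H_{n,s}}_{\hp}|\le h\,\hp(U_n),
\]
and Step 3 gives $\Lambda_n(H)-\Lambda_n(H_{n,s})\to0$. Letting $s\downarrow\theta$ and using \eqref{eq:stable}, \eqref{eq:window} and \eqref{eq:before}, we get $\Lambda_n(H)\to P^c(H_\theta)$.

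Let $\bar p$ be the law that follows $p$ up to time $\theta$ and then continues as a Brownian motion. Then $\av{H_\theta}_p=\av H_{\bar p}$ and $I^c(\bar p)\le I^c(p)$. The set $\{p:p=\bar p\}$ is closed and convex. Its elements of finite entropy are those with zero drift after $\theta$. So the function $I$ in (c) is a convex good rate function, and $P^c(H_\theta)=\sup_p\{\av H_p-I(p)\}$.

\emph{Step 6: the LDP.} In all three cases we have shown that
\[
\Lambda_n(H)\to\Lambda(H):=\sup_p\{\av H_p-I(p)\},
\]
with $I$ convex and good. By Step 1 and Lemma~\ref{lem:pressure}(iii), the restriction of $\Lambda$ to any line is a limit of convex functions with uniformly bounded second derivatives. So $\Lambda$ is Gateaux differentiable.

The path laws $q$ are tight by Donsker's theorem. Lemma~\ref{lem:small} therefore gives compact sets $K_j\subset\Omega$ with $\PP(\hp(K_j^c)>1/j)\le e^{-jn}$ for all $n$. By Prokhorov's theorem the set $\{p:p(K_j^c)\le1/j\text{ for all }j\ge J\}$ is compact, and $\hp$ lies outside it with probability at most $2e^{-Jn}$. So $(\hp)$ is exponentially tight.

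In a locally convex Hausdorff space, an exponentially tight sequence whose limiting logarithmic moment generating function $\Lambda$ is finite and Gateaux differentiable satisfies the LDP with rate function $\Lambda^*$ \cite[Corollary 4.6.14]{DZ}. Apply this in the space of finite signed measures on $\Omega$, in which $\mathcal P_\Omega$ is closed. By convex duality \cite[Lemma 4.5.8]{DZ}, $\Lambda^*=I$. \qed

\section{Conclusions}

The large deviation origin of multiscale measures found in \cite{CCM} does not depend on the hierarchy being fixed or finite. The only obstruction is the population lost to rounding. The defect $\delta_n$ controls this loss, and for non-degenerate hierarchies it decides whether the multiscale LDP holds (Theorem~\ref{thm:main}). The same experiment therefore produces multiscale measures with continuous variables (Theorem~\ref{thm:polish}) and with a continuum of temperatures (Theorem~\ref{thm:wiener}).

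Three questions are left open. We do not know whether (N1) alone suffices in Theorem~\ref{thm:main}(iii), that is, whether fair coins can be allowed at the last level. We have not computed the rate function at fixed depth when the number of boxes is proportional to $n$. Finally, our Hamiltonians are bounded and our scale parameters are bounded away from zero, so the terminal condition $\log\cosh$ and order parameters that vanish near the origin are not covered.

\end{document}
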